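# The Limits of Structural Entropy Inequalities for Sparse Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinh, Goyal, Kimmerer, Demmel and Zhang bound the communication of sparse matrix multiplication from below with an entropic linear program, which can be extended by further inequalities about the sparsity structure. We study how far such extensions can go for classical semiring schedules. Let $F$ be the number of flops, $M$ the fast memory size, and $N\ge M$ the largest nonzero count among the inputs and the output.

We first show that the constraints used in their experiments never give more than $2\max\{N,F/\sqrt M\}$, the classical bound up to a constant. We then allow any weighting of the flops and every *structural* inequality, meaning every linear entropy inequality valid for all partitions of the flops. Up to a logarithm, the resulting bound is the growth rate of the communication cost of the product's Kronecker powers. Its worst-case gap to the true cost is $\Theta(\sqrt M)$. In terms of $N$, and up to polylogarithmic factors, the worst-case gap is exactly $N^{3-2\sqrt2}$ when one input is dense, and lies between $N^{3-2\sqrt2}$ and $N^{1/5}$ in general.

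## 1 Introduction

Products of sparse matrices (SpGEMM) arise throughout graph analytics, scientific computing and machine learning, and their running time is usually governed by data movement. Two products of the same size can need very different amounts of it, so a useful lower bound must take the positions of the nonzeros into account.

Two classical bounds hold for every product: the size $N$ of the data, and $\Omega(F/\sqrt M)$ [2, 11]. Both can be far below the optimal communication cost $Q$. A tight bound is known [3], but it is the solution of a partitioning problem over all the flops.

Dinh et al. [7] recently proposed a middle course. They draw a random flop $(i,j,k)$, let $s$ be the segment of the schedule that executes it, and minimize the entropy of $s$ subject to inequalities derived from the sparsity structure. They anticipate that new inequalities will give stronger bounds.

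This paper analyzes the program that contains all structural inequalities (Definition 3.1) and uses the best distribution on the flops. We write $\mathcal E$ for its bound. Our contributions, in the sequential model unless stated otherwise, are the following:

- We show that the dimension, nonzero-count, degree-norm, reduction-count and spectral constraints of [7] do not beat the classical bounds by more than a factor of two on any instance. The same holds for the parallel program (Theorem 3.2).
- We identify $\mathcal E$. Within a factor $O(\log F)$ it equals $\lim_t Q_t^{1/t}$, where $Q_t$ is the cost of $A^{\otimes t}\times B^{\otimes t}$ with memory $M^t$ (Theorem 3.4).
- We construct products with $Q=\Theta(F)$ and $\mathcal E=O(F/\sqrt M)$, the largest gap possible. We also construct products with $Q/\mathcal E=\Omega(N^{3-2\sqrt2}/\log N)$, where $3-2\sqrt2\approx0.172$. In both families one input is dense (Theorem 4.3).
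- We prove that, up to polylogarithmic factors, $Q/\mathcal E\le N^{3-2\sqrt2}$ whenever one input is dense, and $Q/\mathcal E\le N^{1/5}$ for every product (Theorem 5.1). The corresponding exponent for the classical bounds is $1/4$, and it remains $1/4$ if the distribution is kept uniform (Proposition 4.4).

Theorem 5.1 shows that better inequalities exist. It does not give an efficient way to find them.

## 2 Background and Motivation

### 2.1 Problem and machine model

We use the model of [7]. The flops of $C=A\times B$ form the set
$$\mathcal F=\{(i,j,k):A[i,j]\ne0,\ B[j,k]\ne0\},\qquad F=|\mathcal F|.$$
A schedule executes each flop once, in an order that may depend on the sparsity patterns, using a fast memory of $M$ words. Inputs start in slow memory and outputs end there. The minimum number of words transferred is $Q$.

We count nonzeros structurally and discard input entries that occur in no flop. We set $N=\max\{\operatorname{nnz}A,\operatorname{nnz}B,\operatorname{nnz}C\}$ and assume $3\le M\le N$, since $Q=\Theta(N)$ for larger $M$. A matrix is *dense* if all its entries are nonzero. We write $\lg$ for $\log_2$.

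For $S\subseteq\mathcal F$, let $a(S)$, $b(S)$, $c(S)$ be the sizes of its $ij$, $jk$ and $ik$ projections. The Loomis–Whitney inequality [14] states that $|S|^2\le a(S)b(S)c(S)$. The *width* $w(S)$ is the largest of the three sizes, and $S$ is a *tile* if $w(S)\le M$.

Among partitions of $S$ into tiles, let $\tau(S)$ be the least number of tiles and $\kappa(S)$ the least total width. The function $\kappa$ is monotone and subadditive, and $\kappa(S)\le|S|$. The next fact is essentially [3, Theorem 4.10].

**Fact 2.1.** *The quantities $Q$, $\kappa(\mathcal F)$ and $M\tau(\mathcal F)$ agree up to absolute constant factors.*

*Proof.* Clearly $\kappa\le M\tau$. Since $Q\ge N\ge M$, an optimal schedule splits into at most $2Q/M$ segments of at most $M$ transfers. Each has width at most $2M$, so halving its three projections splits it into eight tiles. Hence $M\tau\le16Q$.

Conversely, split each projection of a tile $S$ into five groups of size at most $\lfloor M/3\rfloor$. Each of the 125 combinations fits in fast memory and costs at most $4w(S)$ transfers. Hence $Q\le500\kappa$. ∎

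We also need a schedule for arbitrary sets of flops. Bounds of the following form appear in [12, 16]. We include a proof of the version we use.

**Fact 2.2.** *If $S$ has projection sizes $a,b,c$, then $\kappa(S)=O\big(\sqrt{abc/M}+w(S)\big)$.*

*Proof.* The argument applies to any set of triples, so by symmetry assume $c=w(S)$. If $c\le M$, then $S$ is a tile. Otherwise we may replace $a,b$ by upper bounds in $[M,c]$, changing the claimed bound by at most a constant factor. Put
$$\theta=\sqrt{abM/c}\le\min\{a,b\},\qquad K=\sqrt{abc/M}=ab/\theta=c\theta/M.$$

At most $a/\theta$ values of $i$ occur in more than $\theta$ pairs $ij$, and each occurs in at most $b$ flops. Make these at most $K$ flops singleton tiles, and treat $k$ likewise.

Gather the remaining values of $i$ into $O(a/\theta)$ groups with at most $2\theta$ pairs $ij$ each. Gather those of $k$ into $O(b/\theta)$ groups in the same way. There are $O(c/M)$ pairs of groups. Cut the $ik$ pairs belonging to each into chunks of size at most $M$, which gives $O(c/M)$ chunks overall.

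Within a chunk, one value of $j$ contributes at most $M$ pairs to each projection. All values together contribute at most $4\theta$ pairs $ij$ and $jk$. Packing the values of $j$ greedily therefore gives $O(\theta/M+1)$ tiles per chunk. The total width is $O(K+c)$. ∎

Facts 2.1 and 2.2, together with $Q\le4F$, bound the loss of the classical bounds:
$$\frac{Q}{\max\{N,F/\sqrt M\}}=O\Big(\min\big\{\sqrt M,\sqrt{N/M}\big\}\Big)=O(N^{1/4}).\tag{2.1}$$

### 2.2 Prior work

The entropic program is due to Dinh et al. [7]. They observe that some of their symbolic bounds are dominated by the input and output size. Theorem 3.2 extends this observation to the whole program, including its numerical version.

Pagh and Stöckel [16] determine the worst-case cost for given nonzero counts, up to logarithms. Greiner and Jacob [9] determine the worst-case cost of square sparse–dense products, relating it to small dense submatrices. Our Lemma 4.1 is a lower bound of their kind. What is new in Section 4 is that structural inequalities cannot certify it.

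For database joins, the entropic size bound is tight for worst-case inputs when the statistics are scaled up [1]. Theorem 3.4 is an analogue for the communication of a fixed instance. Its formula is a three-receiver Gray–Wyner rate [8]. Its proof uses standard source coding arguments [6] and a lemma of Li and El Gamal [13].

The constant $3-2\sqrt2$ also occurs as the approximation exponent of Chlamtáč, Dinitz and Krauthgamer [4] for Smallest $m$-Edge Subgraph. That result concerns a different objective and size parameter, and we do not use it.

## 3 The Strongest Entropic Bound

### 3.1 Preliminaries

Let $D$ be a distribution on $\mathcal F$. A *labelling* is any function $s$ on $\mathcal F$. Its *profile* is the vector $h$ of joint entropies of all subsets of $\{i,j,k,s\}$ when $(i,j,k)\sim D$. If every label class is a tile, the profile satisfies the *memory constraints*
$$h(ij\mid s),\ h(jk\mid s),\ h(ik\mid s)\le m\tag{3.1}$$
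with $m=\lg M$. By Shearer's inequality, (3.1) implies $h(ijk\mid s)\le3m/2$.

**Definition 3.1.** A linear inequality on $h$, possibly with a constant term, is *structural* for $D$ if the profile of every labelling satisfies it. Its coefficients may depend arbitrarily on $A$, $B$ and $D$. The structural inequalities cut out the polytope $\mathcal P_D$, the convex hull of all profiles. With $m=\lg M$, define
$$\mathcal E=\sup_D\ \min\big\{M\,2^{h(s)}:h\in\mathcal P_D\text{ satisfies (3.1)}\big\}.$$

The Shannon inequalities and all sparsity constraints of [7] are structural. That paper takes $D$ uniform, but every $D$ gives a valid bound, because $\mathcal E\le M\tau(\mathcal F)\le16Q$. Convex constraints valid for every labelling add nothing, even if they involve auxiliary variables such as $i-j$: their feasible region projects onto a convex set containing $\mathcal P_D$.

The program in [7] uses either $m=\lg 2M$ or a summed memory constraint, whose strength lies between $m=\lg2M$ and $m=\lg(2M/3)$. These choices change $\mathcal E$ only by a constant factor. Indeed, take a point feasible for $m+\epsilon$ and mix in the labelling by singletons with weight $\epsilon/(m+\epsilon)$. The result is feasible for $m$, and $h(s)=h(ijk)-h(ijk\mid s)$ has grown by at most $3\epsilon/2$.

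### 3.2 The existing constraints

Apart from the conditional spectral inequality, the sparsity constraints in Sections 4.1–4.4 of [7] do not mention $s$. Even exact knowledge of the entropies of $i,j,k$ leaves the Shannon inequalities too much freedom in placing $s$.

**Theorem 3.2.** *Fix $D$ and $m\ge0$. Consider a program consisting of the Shannon inequalities, $h(s\mid ijk)=0$, the constraints (3.1), the conditional spectral inequalities of [7], and any constraints on the entropies of $i,j,k$ alone that $D$ satisfies. Its minimum of $h(s)$ is at most*
$$\max\{0,\ \lg N-m,\ \lg F-3m/2\}.$$
*Consequently, with these constraints and either memory constraint of [7], the serial bound $M(2^{\min h(s)}-1)$ is at most $2\max\{N,F/\sqrt M\}$. The parallel bound is at most this quantity divided by $n_{proc}$.*

*Proof.* Let $h$ be the entropy function of $(i,j,k)$ under $D$. We split off a modular part, as in [15]. Put
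$$\mu=\min\{h(i\mid jk),\,h(j\mid ik),\,h(k\mid ij),\,m/2\},\qquad g(X)=h(X)-\mu|X|.$$
The function $g$ is submodular. It is monotone because adding an index raises $h$ by at least $\mu$. Thus it satisfies the Shannon inequalities.

Choose $\theta\in[0,1]$ with $\theta g(ijk)=\min\{g(ijk),m-2\mu\}$, and write
$$h(X)=\mu|X|+\theta g(X)+(1-\theta)g(X).$$
Extend each summand to $s$, treating $s$ as a constant in the first two and as a copy of $(i,j,k)$ in the third. The sum satisfies the Shannon inequalities and $h(s\mid ijk)=0$. It has $h(X\mid s)=\mu|X|+\theta g(X)$, which is at most $m$ for every pair $X$. Moreover,
$$h(s)=(1-\theta)g(ijk)=\max\{0,\ h(ijk)-\mu-m\}.$$
Here $h(ijk)-\mu$ is either the entropy of a pair, which is at most $\lg N$, or is at most $\lg F-m/2$.

The conditional spectral inequality for $A$ is an upper bound on $h(i\mid js)+h(j\mid is)$. By submodularity this sum is at most $h(i\mid j)+h(j\mid i)$, which obeys the same bound by the unconditional spectral inequality of [7]. The cases of $B$ and $C$ are identical. Taking $m=\lg(2M/3)$ gives the serial claim.

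The parallel program adds a variable $p$ with $h(p\mid s)=0$ and $h(p)\le\lg n_{proc}$, and reports $M(2^{\min h(s\mid p)}-1)$. Split the third summand into two nonnegative multiples of $g$. Let $p$ be a copy of $(i,j,k)$ in one of them and a constant in all other summands. The split can be chosen so that $h(p)=\min\{h(s),\lg n_{proc}\}$, and then $h(s\mid p)=\max\{0,h(s)-\lg n_{proc}\}$. ∎

This covers every constraint used in the experiments of [7]. It does not cover the constraints on linear functions of the indices sketched in their Section 4.5. Our results on $\mathcal E$ do.

### 3.3 All structural constraints

From now on $m=\lg M$. The constraints (3.1) limit only the *average* logarithmic size of a segment's projections. In a Kronecker power, logarithmic sizes add across coordinates, so an average can be realized by an actual tile. We show that this accounts for the entire difference between $\mathcal E$ and $Q$.

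Let $Q_t$ be the cost of the product with patterns $A^{\otimes t}$ and $B^{\otimes t}$ and memory $M^t$. Its flop set is $\mathcal F^t$. Define
$$R=\sup_D\ \inf_u\ I(ijk;u),$$
where $u$ ranges over finite-valued random variables, jointly distributed with $(i,j,k)\sim D$, such that $H(ij\mid u)$, $H(jk\mid u)$ and $H(ik\mid u)$ are at most $m$. We call such a $u$ *feasible*.

**Fact 3.3** (Li and El Gamal [13, Theorem 1])**.** *For finite-valued $X,Y$ there is a finite-valued $Z$, independent of $X$, such that $Y$ is a function of $(X,Z)$ and $H(Y\mid Z)\le I(X;Y)+\lg(I(X;Y)+1)+4$.*

**Theorem 3.4.** *For fixed $A$, $B$ and $M$, we have $\lg Q_t=t(m+R)+O(\sqrt t)$. The limit $Q_\infty=\lim_t Q_t^{1/t}=M2^R$ satisfies*
$$Q_\infty\le\mathcal E\le16(1+\lg F)\,Q_\infty.$$

*Proof.* Let $\tau_t$ be the least number of sets of width at most $M^t$ that cover $\mathcal F^t$. By Fact 2.1, the first claim follows from $tR\le\lg\tau_t\le tR+O(\sqrt t)$.

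*Lower bound on $\tau_t$.* Draw flops $\phi_l=(i_l,j_l,k_l)$ independently from $D$ for $l=1,\dots,t$. Let $s$ name their class in an optimal partition, and put $u_l=(s,\phi_1,\dots,\phi_{l-1})$. The chain rule gives
$$\sum_l I(\phi_l;u_l)=H(s)\le\lg\tau_t,\qquad \sum_l H(i_lj_l\mid u_l)\le H(i_1j_1\cdots i_tj_t\mid s)\le tm,$$
and likewise for the other pairs. For a uniformly random $l$, the variable $(l,u_l)$ is therefore feasible for $\phi_l$, with mutual information at most $(\lg\tau_t)/t$.

*Upper bound on $\tau_t$.* Sequences in $\mathcal F^t$ have at most $(t+1)^F$ empirical distributions. Fix one, $D$, and a feasible $u$ with $I(ijk;u)\le R+1/t$. Let $P$ be the joint law.

For a sequence $\phi$ with empirical distribution $D$, draw $v_l\sim P(\cdot\mid\phi_l)$ independently. The sum $\sum_l-\lg P(i_lj_l\mid v_l)$ and its two analogues have mean at most $tm$. The sum $\sum_l\lg\big(P(v_l\mid\phi_l)/P(v_l)\big)$ has mean at most $tR+1$.

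All four sums have variance $O(t)$, with a constant depending only on $F$. This holds because $P(v\mid\phi)/P(v)=P(\phi\mid v)/D(\phi)$, and $\sum_y p_y\lg^2p_y$ is bounded over distributions on at most $F$ points. By Chebyshev's inequality there is $K=K(F)$ such that, with probability at least $1/2$, the first three sums are at most $tm+K\sqrt t$ and the fourth is at most $tR+K\sqrt t$.

Let $S(v)$ be the set of all sequences whose first three sums obey these bounds. Its width is at most $M^t2^{K\sqrt t}$, so it splits into $2^{O(\sqrt t)}$ sets of width at most $M^t$. Now draw the $v_l$ independently from the marginal of $u$ instead. The bound on the fourth sum gives
$$\Pr[\phi\in S(v)]\ge2^{-tR-K\sqrt t-1}.$$
There are at most $F^t$ sequences, so $2^{tR+O(\sqrt t)}$ independent draws cover all those with empirical distribution $D$, with positive probability.

*Comparison with $\mathcal E$.* A point of $\mathcal P_D$ is the average profile of labellings $s_Z$, with $Z$ independent of the flop. If it satisfies (3.1), then $u=(Z,s_Z)$ is feasible and $I(ijk;u)=h(s)$. Hence $\mathcal E\ge M2^R$.

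Conversely, apply Fact 3.3 to the flop and a feasible $u$. Each value of $Z$ turns $u$ into a labelling. The average profile has $h(ij\mid s)=H(ij\mid u,Z)\le m$, and likewise for the other pairs. It also has $h(s)=H(u\mid Z)\le I(ijk;u)+\lg(1+\lg F)+4$. ∎

## 4 Hard Products

Theorem 3.4 suggests looking for a product that allows little reuse while its Kronecker powers allow much more. A sparse random graph has this behavior. It contains no small dense subgraph, but the Kronecker product of a star centered at a row with a star centered at a column is a complete bipartite graph.

### 4.1 Products with little reuse

**Lemma 4.1.** *Let $L,d,n$ be positive integers with $L\le2d$, $n\ge Md$ and $d\ge16\ln n$. Put*
$$\ell=\left\lceil\frac{\lg 8n}{\lg(4n/(Md))}\right\rceil=O(\log n).$$
*Let $A$ be a dense $L\times n$ matrix. There is an $n\times n$ pattern $B$, with between $d/2$ and $2d$ nonzeros in each row and column, such that every tile $S$ has $|S|\le2\ell\,w(S)$. In particular, $N=\Theta(nd)$, $F=\Theta(Lnd)$ and $Q=\Omega(F/\ell)$.*

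*Proof.* Include each entry of $B$ independently with probability $d/n$, and view $B$ as a bipartite graph. By Chernoff's bound, the degree condition fails with probability at most $4ne^{-d/8}\le4/n<1/2$.

Note that $\ell\ge2$. For $1\le v\le M/\ell$, the probability that some $v$ vertices span at least $\ell v$ edges is at most
$$(2n)^v\Big(\frac{ev}{4\ell}\cdot\frac dn\Big)^{\ell v}\le\Big(2n\Big(\frac{Md}{4n}\Big)^{\ell}\Big)^v\le4^{-v}.$$
These probabilities sum to at most $1/3$. So we can fix $B$ with the stated degrees such that every subgraph with at most $M$ edges has at most $\ell$ times as many edges as vertices.

The flops of a tile $S$ with a given $i$ form such a subgraph. Its vertices correspond to the entries in row $i$ of $A$ and $C$ that $S$ uses. Summing over $i$ gives $|S|\le\ell(a(S)+c(S))$. Hence $\kappa(\mathcal F)\ge F/(2\ell)$, and Fact 2.1 applies. ∎

### 4.2 A feasible point that no structural inequality removes

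**Lemma 4.2.** *In Lemma 4.1, suppose that $M=2d\,n^\lambda$ with $\lambda\in[0,1]$, and that $L\le(2d)^{(1+\lambda)/2}$. Then $\mathcal E\le2nd$.*

*Proof.* For any $D$, average the profiles of the three labellings below. The last three columns bound the projections of each label class.

| label of $(i,j,k)$ | weight | number of labels | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|
| $k$ | $(1-\lambda)/2$ | $n$ | $2dL$ | $2d$ | $L$ |
| $j$ | $(1-\lambda)/2$ | $n$ | $L$ | $2d$ | $2dL$ |
| constant | $\lambda$ | $1$ | $nL$ | $2dn$ | $nL$ |

Entropy is at most the logarithm of the support size, so
$$h(jk\mid s)\le\lg2d+\lambda\lg n=m,$$
$$h(ij\mid s),\ h(ik\mid s)\le\lg L+\tfrac{1-\lambda}2\lg2d+\lambda\lg n\le m.$$
Finally $h(s)\le(1-\lambda)\lg n$, which gives $M2^{h(s)}\le2nd$. ∎

Define
$$\gamma(\alpha)=\min\Big\{\frac\alpha2,\ \frac{\alpha(1-\alpha)}{1+\alpha}\Big\}.$$
The first term is the smaller one for $\alpha\le1/3$. The maximum of $\gamma$ on $[0,1]$ is $3-2\sqrt2$, attained at $\alpha=\sqrt2-1$.

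**Theorem 4.3.**

*(a) For every sufficiently large even $M$, there is a product with $A$ dense and $N=\Theta(M^4)$ such that $Q=\Theta(F)$ and $\mathcal E=O(F/\sqrt M)$. On the other hand, every product has $Q/\mathcal E\le4\sqrt M$.*

*(b) For each fixed $\alpha\in(0,1)$, there are arbitrarily large products with $A$ dense and $M=\Theta(N^\alpha)$ such that $Q/\mathcal E=\Omega(N^{\gamma(\alpha)}/\log N)$.*

*Proof.* (a) Apply the two lemmas with $d=M/2$, $n=M^3$, $L=\lfloor\sqrt M\rfloor$ and $\lambda=0$, noting that $\ell\le3$. For the last claim, $Q\le4F$, while the uniform distribution and Shearer's inequality give $\mathcal E\ge F/\sqrt M$.

(b) For large $N_0$, set
$$M=\lfloor N_0^\alpha\rfloor,\qquad d=\big\lfloor\min\{M/2,\sqrt{N_0/M}\}\big\rfloor,\qquad n=\lceil N_0/d\rceil.$$
Then $n\ge Md$ and $2d\le M\le n$, so $M=2d\,n^\lambda$ for some $\lambda\in[0,1]$. Take $L=\lfloor(2d)^{(1+\lambda)/2}\rfloor$. The lemmas give $N=\Theta(N_0)$ and $Q/\mathcal E=\Omega(L/\log N)$.

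If $\alpha\le1/3$, then $d=\Theta(M)$ and $L=\Omega(\sqrt M)$. Otherwise $d=\Theta(N^{(1-\alpha)/2})$ and $n=\Theta(N^{(1+\alpha)/2})$. Thus $\lambda=\frac{3\alpha-1}{1+\alpha}+O(1/\log N)$, and $L=\Theta(N^{\alpha(1-\alpha)/(1+\alpha)})$. ∎

The product in (a) allows only constant reuse, yet its Kronecker *square* attains the dense bound. Labelling the flops of the square by $(k_1,j_2)$ gives $n^2$ classes of width at most $M^2$, so $Q_2=O(F^2/\sqrt{M^2})$.

The two labellings used in (a) have classes of width at most $M^{3/2}$. Part (a) therefore also applies to linear inequalities that are valid only for partitions of that width.

It extends to the parallel program as well. Place $n_{proc}$ copies of the product along the diagonal, each with $F$ flops, and let $p$ name the copy. Mixing the labellings $(p,j)$ and $(p,k)$ gives $h(s\mid p)\le\lg n$, so the program's bound is $O(F/\sqrt M)$. However, some processor executes at least $F$ flops, with $O(M)$ of them in each segment, and so moves $\Omega(F)$ words.

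### 4.3 The uniform distribution

We let $D$ vary because, under the uniform distribution, an easy part of a product can conceal a hard part.

**Proposition 4.4.** *There are arbitrarily large products and memory sizes with $Q=\Omega(N^{5/4}/\log^3N)$ and $F/\sqrt M=O(N)$, for which some partition into tiles has $M2^{h(s)}=O(N)$ under the uniform distribution.*

*Proof.* Apply Lemma 4.1 with $L=d$, $M=d^2$ and $n=d^3$. This gives $\Theta(d^5)$ flops and $Q=\Omega(d^5/\log d)$. Append $q=\lceil d^2\lg d\rceil$ dense $d\times d\times d$ products along the diagonal. Now $N=\Theta(d^4\log d)$ and $F=\Theta(d^5\log d)$. The bound on $Q$ persists because $\kappa$ is monotone.

Make each dense block a tile and each original flop a singleton tile. A uniform flop is an original one with probability $O(1/\log d)$, so $h(s)\le\lg q+O(1)$. ∎

Thus, with $D$ uniform, no constraints valid for all partitions into tiles can improve the exponent $1/4$ in (2.1). This holds whether or not they are structural or convex.

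## 5 Guarantees for Every Product

We now show that the products of Theorem 4.3 are the worst ones with a dense input, at every memory exponent. Define
$$\Gamma(\alpha)=\min\Big\{\frac\alpha2,\ \frac{3\alpha(1-\alpha)}{2+4\alpha}\Big\}.$$
Then $\Gamma\le1/5$ on $[0,1]$. For $\alpha\le2/5$ this follows from the first term. For larger $\alpha$ it follows from the second, since $(5\alpha-2)(3\alpha-1)\ge0$.

**Theorem 5.1.** *Let $\alpha=\lg M/\lg N$. Every product satisfies*
$$Q/\mathcal E=O\big(N^{\Gamma(\alpha)}\log^{O(1)}N\big).$$
*If $A$ or $B$ is dense, then $\Gamma$ can be replaced by $\gamma$. All implied constants are absolute.*

The idea is to find a set of flops with no cheap subset. By Fact 2.2, each label class within it must either have little reuse in some direction or be too spread out to tile efficiently. We then bound what averaging over such classes can achieve.

*Proof.* Put $\nu=\lg N$, which we may assume is large. Write $\xi\lesssim\zeta$ for $\xi\le\zeta+O(\lg\nu)$.

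In the general case, call every set of flops *admissible*. In the dense case, assume by transposition that $A$ is dense with $L$ rows, and call a set admissible if it equals $[L]\times G$ for a set $G$ of nonzeros of $B$.

**Step 1: a set with no cheap subset.** We use the harmonic potential from the analysis of greedy set cover [5]. Let $\Phi(t)=\sum_{l=1}^t1/l$ and $\beta=\kappa(\mathcal F)/(2\Phi(F))$. Since $F\le N^{3/2}$, we have $\beta=\Omega(Q/\nu)$.

Choose an admissible $T_0$ maximizing $\kappa(T_0)-\beta\Phi(|T_0|)$. It is nonempty because $\mathcal F$ has a positive value. Put $\omega=\lg(|T_0|/\beta)$. For admissible $S\subseteq T_0$, subadditivity and maximality give
$$\kappa(S)\ge\kappa(T_0)-\kappa(T_0\setminus S)\ge\beta|S|/|T_0|=2^{-\omega}|S|.\tag{5.1}$$
As $\kappa(S)\le|S|$, we have $\omega\ge0$. Also $\omega=O(\nu)$.

**Step 2: a dichotomy.** For a flop $\phi$ in a set $S$, let $x$, $y$, $z$ be the logarithms of the numbers of flops of $S$ that agree with $\phi$ in $jk$, $ik$, $ij$, respectively. Let
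$$r=\lg|S|-x-y-z.$$
This is a pointwise form of Han's dual total correlation [10].

Sort the flops of $S$ into $O(\nu^3)$ buckets by the integer parts of $x,y,z$. Call $\phi$ *typical* if its bucket has at least $|S|/\nu^4$ elements. All but an $O(1/\nu)$ fraction of $S$ is typical.

We claim that there is $\eta=O(\lg\nu)$, with $\eta>0$, such that every typical flop of every admissible $S\subseteq T_0$ satisfies $r\ge-\eta$ and
$$\min\{x,y,z\}\le\omega+\eta\quad\text{or}\quad r\ge m-2\omega-\eta.\tag{5.2}$$

Let $S'$ be the bucket of the flop. It is admissible, since in the dense case $x,y,z$ do not depend on $i$. Each $jk$ pair of $S'$ lies in at least $2^{x-1}$ flops of $S$, so $\lg b(S')\lesssim\lg|S|-x$. The other two projections are bounded in the same way. Therefore
$$\lg\big(a(S')b(S')c(S')\big)\lesssim2\lg|S|+r.$$
Since $\lg|S|\lesssim\lg|S'|$, the Loomis–Whitney inequality gives $0\lesssim r$. Applying (5.1) and Fact 2.2 to $S'$ gives
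$$\lg|S|-\omega\lesssim\lg\kappa(S')\lesssim\lg|S|-\min\{x,y,z,(m-r)/2\},$$
which proves (5.2).

**Step 3: the distribution.** Let $T$ be the largest bucket of $T_0$. Its flops are typical in $T_0$. Let $x_0,y_0,z_0,r_0$ be the values at one of them, computed in $T_0$.

Take $D$ uniform on $T$, and let $h\in\mathcal P_D$ satisfy (3.1). Put $\delta=h(ijk\mid s)-m-\omega$. Then
$$M2^{h(s)}=|T|\,2^{-\omega-\delta}=\Omega\big(2^{-\delta}Q/\nu^4\big).$$
It suffices to prove $\delta\lesssim\Gamma(\alpha)\nu$, or $\delta\lesssim\gamma(\alpha)\nu$ in the dense case. Shearer's inequality already gives $\delta\le m/2=\alpha\nu/2$.

Draw a labelling from a mixture that defines $h$, and independently draw $\phi$ from $D$. Let $S$ be the set of flops in $T$ that share the label of $\phi$, and evaluate $x,y,z,r$ at $\phi\in S$. A prime will denote subtraction of $\omega$, as in $x'=x-\omega$.

Given the labelling and the label, $\phi$ is uniform on $S$. Thus $\mathbb E\lg|S|=h(ijk\mid s)$ and $\mathbb Ex=h(ijk\mid s)-h(jk\mid s)$, and similarly for $y$ and $z$. By (3.1),
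$$\mathbb Ex',\ \mathbb Ey',\ \mathbb Ez'\ge\delta,\qquad\mathbb Er\le m-2\omega-2\delta.\tag{5.3}$$

Since $S\subseteq T$, we always have $x\le x_0+1$, and likewise for $y$ and $z$. So if $\min\{x_0',y_0',z_0'\}\le\eta$, then $\delta\lesssim0$ and we are done. Assume that all three exceed $\eta$. Then (5.2), applied to $T_0$, gives $r_0\ge m-2\omega-\eta$.

There are at most $N$ pairs $ij$, so $|T|\le N2^{z_0+1}$. Hence $r_0+x_0+y_0=\lg|T_0|-z_0\lesssim\nu$. The same holds for the other pairs. With $U=\nu-m\ge0$, we conclude that
$$x_0'+y_0',\quad y_0'+z_0',\quad x_0'+z_0'\ \lesssim\ U.\tag{5.4}$$

**Step 4: general products.** Call an outcome *thin* if $\phi$ is typical in $S$ and the first alternative of (5.2) holds. Call it *spread* if $\phi$ is typical and the outcome is not thin. Let $\lambda$ be the probability of a spread outcome. All our variables have magnitude $O(\nu)$, so atypical outcomes contribute $O(1)$ to each expectation.

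Thin outcomes have $r\ge-\eta$, and spread outcomes have $r\ge m-2\omega-\eta$. By (5.3), $\lambda(m-2\omega)\lesssim m-2\omega-2\delta$. Since $\omega\ge0$,
$$2\delta\lesssim(1-\lambda)m.\tag{5.5}$$

By (5.4), thin outcomes have $x'+y'+z'\lesssim U$, and spread outcomes have $x'+y'+z'\lesssim3U/2$. So (5.3) gives $6\delta\lesssim(2+\lambda)U$. Adding $m/\nu$ times this inequality to $U/\nu$ times (5.5) eliminates $\lambda$ and yields
$$\delta\lesssim\frac{3mU}{6m+2U}=\frac{3\alpha(1-\alpha)}{2+4\alpha}\,\nu.$$

**Step 5: one dense input.** The class $S$ need not be admissible, so we replace it. Let $i$ be the row of $\phi$, let $G=\{(j,k):(i,j,k)\in S\}$, and evaluate $x,y,z,r$ at $\phi$ in the admissible set $[L]\times G\subseteq T$.

This leaves $y$ and $z$ unchanged, and gives $x=\lg L=x_0$ and $r=\lg|G|-y-z$. Given the labelling, the label and $i$, the pair $(j,k)$ is uniform on $G$. Hence $\phi$ is typical with probability $1-O(1/\nu)$, and $\mathbb E\lg|G|=h(jk\mid is)\le m$. So (5.3) still holds. Defining thin and spread outcomes and $\lambda$ with respect to $[L]\times G$, we again obtain (5.5).

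Because $x'=x_0'>\eta$, every thin outcome has $y'\le\eta$ or $z'\le\eta$. Assign it to one of these two cases, and let $\lambda_y$ and $\lambda_z$ be their probabilities. Then $\lambda_y+\lambda_z+\lambda=1-O(1/\nu)$, and (5.3) gives
$$\delta\lesssim(1-\lambda_y)y_0',\qquad\delta\lesssim(1-\lambda_z)z_0'.$$
The smaller right-hand side is at most the geometric mean of the two. Two applications of the AM–GM inequality, followed by (5.4), give
$$\delta\lesssim\frac{2-\lambda_y-\lambda_z}{2}\cdot\frac{y_0'+z_0'}2\lesssim\frac{(1+\lambda)U}{4}.$$
Eliminating $\lambda$ with (5.5) as before, we obtain
$$\delta\lesssim\frac{mU}{2m+U}=\frac{\alpha(1-\alpha)}{1+\alpha}\,\nu.\qquad∎$$

For example, take the product of Lemma 4.1 with $L=d$, $M=d^2$ and $n=d^3$, and ignore logarithmic factors. Its true cost is $N^{5/4}$, and the programs of Theorem 3.2 certify at most $N$. Since $\gamma(1/2)=1/6$, structural inequalities certify at least $N^{13/12}$.

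## 6 Discussion, Conclusion, and Future Work

New structural inequalities, together with a reweighting of the flops, can improve the bounds of [7] by a polynomial factor. They cannot make them tight, because the program measures the growth rate of the cost of Kronecker powers. With one dense input and $M=N^\alpha$, the remaining worst-case gap is $N^{\gamma(\alpha)}$ up to polylogarithmic factors.

For general products, our upper and lower exponents agree when $\alpha\le1/3$. We have not closed the gap for $1/3<\alpha<1$, and the worst-case exponent over all memory sizes remains in $[3-2\sqrt2,\,1/5]$. It would also be useful to find efficiently computable inequalities and distributions that attain Theorem 5.1.

A program can escape Theorem 4.3 by using the fact that *each* segment fits in memory. Let $D$ be uniform on the set $T_0$ from Step 1, in the general case. By (5.1), every partition into tiles satisfies $h(ijk\mid s)\le m+\omega$. This single inequality, which need not be structural, gives the bound $\beta=\Omega(Q/\log N)$. Its constant is defined through the partitioning problem itself, so it is not a practical bound. It does suggest that certificates for the largest weighted amount of work in one tile are the natural constraints to add next.
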